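# The adaptive shrinkage properties of SIMPLS regression with many responses

Claude

*Autonomous unpublished manuscript*

**Summary.** Partial least squares regression expands some of the canonical least squares coefficients, and this is usually counted as a defect. We show that with many responses expansion can be necessary for optimal accuracy, and that the SIMPLS algorithm attains this accuracy. Factors are extracted until their covariance with the responses falls to a threshold, which must be at least twice the spectral norm of the noise in $X'Y$. We then bound the estimation and prediction errors for every design, with constants that depend on neither the dimensions nor the eigenvalues. Suppose that the errors are independent standard normal, $\operatorname{tr}(X'X)\le n$, the coefficient matrix has rank at most $r$ and smoothness $\nu$, and the number of responses $q$ satisfies $q^2\le rn^{1/(2\nu+2)}$. Then SIMPLS attains, in probability, the minimax squared error rate $rn^{-\nu/(\nu+1)}$ without knowledge of $r$ or $\nu$. For large $q$, estimators that have bounded shrinkage factors, or that treat the responses separately, have worst case error at least of order $(q/n)^{\nu/(\nu+1)}$, even when $r=1$.

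*Keywords*: Minimax rate; Multivariate regression; Oracle inequality; Partial least squares; Reduced rank regression; Shrinkage factors

## 1. Introduction

Partial least squares (PLS) regression is often applied to several responses at once, as when the concentrations of many constituents are calibrated against one spectrum. Two kinds of regularization are then desirable. Collinearity of the explanatory variables calls for shrinkage along the eigenvectors of $X'X$ with small eigenvalues, whereas relationships between the responses call for a coefficient matrix of low rank. PLS has only one tuning parameter, the number of factors, and it is not obvious that this can serve both purposes. The value of a joint PLS analysis has long been debated (Frank and Friedman, 1993; Breiman and Friedman, 1997).

For one response, the PLS coefficient vector is no longer than that of ordinary least squares (OLS) (de Jong, 1995; Goutis, 1996), but some of its canonical coefficients are expanded (Frank and Friedman, 1993; Lingjærde and Christophersen, 2000; Foschi, 2025). Butler and Denham (2000) proved that shrinkage and expansion alternate along the spectrum. Since a fixed factor above 1 adds both bias and variance, they advised users to check that no coefficient is expanded by much. Krämer (2007) pointed out that this reasoning does not cover random factors, although in her experiments truncating the factors appeared to help.

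Optimal rates for one response are known through the connection between PLS and conjugate gradients. See Nemirovskii (1986) and Hanke (1995) for bounded errors, and Blanchard and Krämer (2010), Babii *et al.* (2024), Hucker and Reiß (2024) and Hucker *et al.* (2025) for statistical treatments of PLS and its variants. These analyses rest on a scalar shrinkage polynomial. The standard multivariate algorithms have no such polynomial, because every factor selects its own combination of the responses. Asymptotic results for several responses exist (Chun and Keleş, 2010; Zhou, 2020), but we know of no published result showing that PLS makes optimal use of low rank.

Here we study the SIMPLS algorithm of de Jong (1993), without modifying it. We replace the shrinkage polynomial by an integral equation in which the estimator is indexed by a covariance threshold (theorem 1). Provided that the threshold is at least twice the noise level, this gives two error bounds that hold for every design. The first allows each combination of the responses its own amount of regularization (theorem 2). The second is in the spectral norm and covers every degree of smoothness (theorem 3).

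Under the normal model and the restriction on $q$ given in the summary, SIMPLS is then minimax in rate for both estimation and prediction, adaptively in rank and smoothness (theorem 4). For fixed rank and large $q$, every estimator with bounded shrinkage factors misses these rates by a power of $q$ (theorem 5). We illustrate the results with two artificial examples, the first being a multivariate version of the one that Butler and Denham used to show PLS breaking down.

## 2. Related methods of multivariate regression

Let $Y=XB+E$, where $X$ is $n\times p$, $B$ is $p\times q$ and $E$ is a matrix of errors. Put
$$A=X'X=\sum_{j=1}^m\lambda_ju_ju_j',\qquad G=X'Y,$$
where the $\lambda_j$ are the positive eigenvalues and the $u_j$ are orthonormal. Let $P_t$ project onto the eigenspaces of $A$ with eigenvalues in $[0,t]$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the sum of the singular values, and we put $\langle U,V\rangle=\operatorname{tr}(U'V)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated, as in $C_\nu$.

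The canonical OLS coefficients are $\hat\alpha_{jl}=u_j'Ge_l/\lambda_j$, where $e_l$ is the $l$th co-ordinate vector. The shrinkage factors $f_{jl}$ of an estimator $\tilde B$ are defined by
$$u_j'\tilde Be_l=f_{jl}\hat\alpha_{jl}. \tag{1}$$
We say that the factors are *bounded by $K$* if $|f_{jl}|\le K$ always. They may otherwise depend on the data in any way. Ridge regression (RR) has $f_{jl}=\lambda_j/(\lambda_j+s)$, and principal components regression (PCR) has $f_{jl}\in\{0,1\}$. Both have factors bounded by 1 however they are tuned, as does PLS with its factors truncated to $[-1,1]$. We call an estimator *separate* if its $l$th column depends only on $X$ and the $l$th response.

The bias of RR is $-(I+A/s)^{-1}B$. We measure the smoothness of $B$, meaning its alignment with the large eigenvalues, by the size of $(I+A/s)^{-\nu}B$ for $\nu>0$. For example, if $B=(A/n)^\nu Z$ then
$$\|(I+A/s)^{-\nu}B\|\le(s/n)^\nu\|Z\|. \tag{2}$$

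Low rank can be exploited through a rank penalty (Bunea *et al.*, 2011) or a trace norm penalty (Negahban and Wainwright, 2011). Mukherjee and Zhu (2011) combined a rank constraint with a ridge penalty, using two tuning parameters. From this literature we borrow the use of a threshold proportional to $\|X'E\|$, and the division of the error into a part of low rank and a remainder.

We shall need one probabilistic fact. If $\Gamma$ is fixed and $E$ has $q$ columns and independent $N(0,1)$ entries then, for $h>0$,
$$\|\Gamma E\|\le|\Gamma|+\|\Gamma\|(\sqrt q+h) \tag{3}$$
with probability at least $1-\exp(-h^2/2)$ (Halko *et al.* (2011), propositions 10.1 and 10.3).

## 3. Multivariate partial least squares regression

The $i$th SIMPLS factor is $Xw_i$, where $w_i$ maximizes $|G'w|$ over unit vectors $w$ with $w'Aw_j=0$ for $j<i$. Ties may be broken arbitrarily. The process ends, after $M\le m$ factors, when no feasible $w$ has $G'w\ne0$. Put
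$$\gamma_i=|G'w_i|,\qquad c_i=G'w_i/\gamma_i,\qquad a_i=1/(w_i'Aw_i),\qquad D_i=a_i\gamma_iw_ic_i'.$$
Then $\gamma_1\ge\dots\ge\gamma_M>0$ and the $c_i$ are unit vectors. The factors are orthogonal, so regressing $Y$ on the first $k$ of them gives the estimator $D_1+\dots+D_k$. We choose the number of factors by a threshold $x>0$, and write
$$\hat B(x)=\sum_{\gamma_i>x}D_i .$$
For one response this is the stopping rule for conjugate gradients whose order optimality was proved by Hanke (1995), chapter 4.

### 3.1. An alternative representation

Let $\mathcal W$ be the span of $w_1,\dots,w_M$. Let $\mu$ be the measure on $(0,\infty)$ with density $2z^{-3}$, so that $\mu[x,\infty)=x^{-2}$.

*Lemma 1.* We have $A\mathcal W=\mathcal W$, and the columns of $G$ lie in $\mathcal W$. If $U=\sum_iw_i\xi_i'$ for vectors $\xi_i$ of a common dimension, then
$$U'U=\int_0^\infty\Phi(z)'\Phi(z)\,d\mu(z),\qquad \Phi(z)=\sum_{\gamma_i\le z}\gamma_ic_i\xi_i'. \tag{4}$$

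*Proof.* The Lagrange condition for $w_i$ is
$$Gc_i-\gamma_iw_i\in\operatorname{span}\{Aw_j:j<i\}. \tag{5}$$
At termination $G'v=0$ for all $v$ orthogonal to $A\mathcal W$, so the columns of $G$ lie in $A\mathcal W$. By expression (5), $\mathcal W\subseteq A\mathcal W$, and comparing dimensions gives equality.

Multiplying expression (5) by $w_j'$ for $j\ge i$ gives $\gamma_jc_i'c_j=\gamma_iw_i'w_j$. Hence, for all $i$ and $j$,
$$w_i'w_j=\gamma_i\gamma_j\,c_i'c_j/\max(\gamma_i,\gamma_j)^2. \tag{6}$$
Equation (4) follows on expanding both sides. □

Now define an average of the earlier estimators, and its residual covariance, by
$$\bar B(x)=x^2\int_x^\infty\hat B(y)\,d\mu(y)=\sum_{\gamma_i>x}\Big(1-\frac{x^2}{\gamma_i^2}\Big)D_i,\qquad R(x)=G-A\bar B(x).$$
For one response, $\bar B(\gamma_i)$ is the classical minimal residual iterate. For $x\le y$ define the non-negative definite $q\times q$ matrices
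$$S(x,y)=\sum_{x<\gamma_i\le y}a_i\gamma_i^2c_ic_i',\qquad \Omega(x)=\sum_{\gamma_i>x}a_ic_ic_i'=\int_x^\infty S(x,y)\,d\mu(y).$$

*Theorem 1.* For any $X$ and $Y$, all $x>0$ and all $i$,
$$\|R(x)\|\le x,\qquad D_i=a_iR(\gamma_i)c_ic_i', \tag{7}$$
and
$$\hat B(x)=\int_x^\infty\{G-A\hat B(y)\}S(x,y)\,d\mu(y). \tag{8}$$

*Proof.* By lemma 1 the columns of $R(x)$ lie in $\mathcal W$. Orthogonality of the factors gives
$$R(x)'w_j=\min(1,x^2/\gamma_j^2)\,\gamma_jc_j. \tag{9}$$
Take $v=\sum_j\xi_jw_j$ with scalar $\xi_j$, and let $\Phi$ be as in equation (4). Equation (9) says that $R(x)'v=x^2\int_x^\infty\Phi\,d\mu$. By the Cauchy–Schwarz inequality and equation (4),
$$|R(x)'v|\le x^2\,\mu[x,\infty)^{1/2}\,|v|=x|v|.$$
This proves the first assertion.

Equations (6) and (9) show that $R(\gamma_i)c_i$ and $\gamma_iw_i$ have the same inner product with every $w_j$. Both lie in $\mathcal W$, so they are equal, which proves the second. Finally, substitute
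$$R(\gamma_i)=\gamma_i^2\int_{\gamma_i}^\infty\{G-A\hat B(y)\}\,d\mu(y)$$
into the expression for $D_i$ and sum over $\gamma_i>x$ to obtain equation (8). □

Thus, however much the individual estimators oscillate, their average satisfies the normal equations to within $x$ for all unit combinations of the responses simultaneously.

### 3.2. Error bounds for an arbitrary design

The lemmas and theorems of this subsection are deterministic. We fix $\tau>0$ and let $B$ be *any* $p\times q$ matrix such that
$$\Delta=G-AB\quad\text{satisfies}\quad\|\Delta\|\le\tau/2. \tag{10}$$
For the true coefficient matrix, $\Delta=X'E$. Put $H=\hat B(\tau)-B$ and $F(x)=B-\bar B(x)$. Since $AF(x)=R(x)-\Delta$, theorem 1 gives
$$\|AF(x)\|\le3x/2,\qquad x\ge\tau. \tag{11}$$

Let $N$ denote either the spectral or the Frobenius norm, and define
$$\rho(x)=12\int_x^\infty N\{F(y)\}\,y^{-2}\,dy.$$
We write $\rho_{\rm S}$ and $\rho_{\rm F}$ when the two cases must be distinguished. The function $F$ is continuous and equals $B$ for $x\ge\gamma_1$. Hence $\rho$ is continuously differentiable and non-increasing, and $\rho(x)=O(1/x)$ as $x\to\infty$. The next two lemmas show that $\rho(\tau)$ controls the error.

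*Lemma 2.* Under condition (10), for $\tau\le x\le y$,
$$N\{S(x,y)\}\le6yN\{F(y)\},\qquad N\{\Omega(x)\}\le\int_x^\infty N\{S(x,z)\}\,d\mu(z)\le\rho(x). \tag{12}$$
Also $N\{d\bar B(x)/dx\}\le2\rho(x)$ except at the points $\gamma_i$, and
$$N(H)\le4\tau\rho(\tau),\qquad N(H'AH)\le9\tau^2\rho(\tau). \tag{13}$$

*Proof.* Both norms are monotone on non-negative definite matrices, and both satisfy $N(P'Q)^2\le N(P'P)N(Q'Q)$. For both, equation (4) implies that $N(U)^2\le\int N(\Phi)^2d\mu$.

Put $U=\hat B(x)-\hat B(y)$ and $S=S(x,y)$. The function $\Phi$ for $U$ vanishes on $(0,x]$ and equals $S\{x,\min(y,z)\}$ for $z>x$. Hence $N(U)\le N(S)/x$. Orthogonality of the factors gives $U'AU=U'G=S$ and $U'A\bar B(y)=0$, so
$$S=U'R(y)=U'AF(y)+U'\Delta .$$
The last term has norm at most $N(S)/2$. Therefore
$$N(S)/2\le N(S)^{1/2}N\{F(y)'AF(y)\}^{1/2}.$$
With inequality (11) this gives the first part of expression (12), and integration gives the second.

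Next put $V(x)=\hat B(x)-\bar B(x)=x^2\sum_{\gamma_i>x}D_i/\gamma_i^2$. Its function $\Phi$ is $x^2\sum_{x<\gamma_i\le z}a_ic_ic_i'$, so $N\{V(x)\}\le x\rho(x)$. The bound on the derivative follows from $d\bar B/dx=-2V(x)/x$.

By the definition of $\rho$, some $y\in[\tau,2\tau]$ has $N\{F(y)\}\le\tau\rho(\tau)/6$. The bound on the derivative then gives $N\{F(\tau)\}\le13\tau\rho(\tau)/6$. Now $H=V(\tau)-F(\tau)$, which proves the first part of expression (13). For the second, use $H'AH\le2V'AV+2F'AF$, inequality (11) and $V(\tau)'AV(\tau)\le\tau^2\Omega(\tau)$. □

In what follows, $\Pi$ is any orthogonal projection of rank $r$ on $\mathbb R^q$, and $J=I-\Pi$.

*Lemma 3.* Under condition (10), with $\rho_r=\min\{r\rho_{\rm S}(\tau),\sqrt r\,\rho_{\rm F}(\tau)\}$,
$$|XH|^2\le10|XBJ|^2+11\tau^2\rho_r,\qquad |\hat B(\tau)J|^2\le\rho_{\rm S}(\tau)\big(4|XBJ|^2+\tau^2\rho_r\big).$$

*Proof.* Lemma 2 gives $\operatorname{tr}\{\Pi\,\Omega(\tau)\}\le\rho_r$ and $|XH\Pi|^2\le9\tau^2\rho_r$. Put
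$$L=|X\hat B(\tau)J|^2=\sum_{\gamma_i>\tau}a_i\gamma_i^2|Jc_i|^2\ \ge\ \tau^2\operatorname{tr}\{J\,\Omega(\tau)\}.$$
We have $\gamma_iJc_i=(XBJ)'Xw_i+J\Delta'w_i$, and the vectors $a_i^{1/2}Xw_i$ are orthonormal. By Bessel's inequality,
$$L\le2|XBJ|^2+\tfrac12\tau^2\operatorname{tr}\Omega(\tau)\le2|XBJ|^2+\tfrac12\tau^2\rho_r+\tfrac12L .$$
Thus $L\le4|XBJ|^2+\tau^2\rho_r$. The first assertion follows because $|XHJ|^2\le2L+2|XBJ|^2$.

For the second, equation (4) gives $|\hat B(\tau)J|^2=\int_\tau^\infty|S(\tau,z)J|^2d\mu(z)$. The integrand is at most
$$\|S(\tau,z)\|\operatorname{tr}\{JS(\tau,z)J\}\le\|S(\tau,z)\|\,L,$$
and expression (12) completes the proof. □

Our first bound is expressed through the functions
$$\phi(x)=\min_Z\big(|B-AZ|^2+x\|Z\|_*\big),\qquad\bar\phi(\tau)=\tau\int_\tau^\infty\phi(x)\,x^{-2}\,dx .$$
These are at most $|B|^2$, and they are small when $B$ is close to a matrix that is both smooth and of low rank.

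*Theorem 2.* Under condition (10), for every $\Pi$,
$$|H|^2\le C\bar\phi(\tau),\qquad |XH|^2\le10|XBJ|^2+C\tau\{r\bar\phi(\tau)\}^{1/2}.$$

*Proof.* Take $\rho=\rho_{\rm F}$. By lemmas 2 and 3 it is sufficient to show that $\tau^2\rho(\tau)^2\le C\bar\phi(\tau)$.

Fix $x\ge\tau$ and write $F=F(x)$. For $\gamma_i>x$ put $Q_i=\bar B(x)-\bar B(\gamma_i)$. Since $R(\gamma_i)=AF+\Delta+AQ_i$ and $AF=R(x)-\Delta$,
$$F'R(\gamma_i)=F'AF+R(x)'Q_i+F'\Delta-\Delta'Q_i .$$
The matrix $Q_i$ is a non-negative combination of the $D_j$ with $\gamma_j>x$. For these $j$, equation (9) gives $R(x)'D_j=x^2a_jc_jc_j'$. The first two terms on the right-hand side are therefore non-negative definite, and expression (7) gives
$$\langle F,D_i\rangle\ge a_ic_i'(F'\Delta-\Delta'Q_i)c_i .$$

Multiply by $\theta_i=1-x^2/\gamma_i^2$, write $Q_i=-\int_x^{\gamma_i}(d\bar B/dy)\,dy$ and sum over $\gamma_i>x$. With $\tilde\Omega(y)=\sum_{\gamma_i>y}\theta_ia_ic_ic_i'$ we obtain
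$$\langle F,\bar B(x)\rangle\ge\operatorname{tr}\{F'\Delta\,\tilde\Omega(x)\}+\int_x^\infty\operatorname{tr}\Big\{\Delta'\,\frac{d\bar B}{dy}\,\tilde\Omega(y)\Big\}dy .$$
Since $0\le\tilde\Omega(y)\le\Omega(y)$, lemma 2 gives
$$\langle F,\bar B(x)\rangle\ge-\frac\tau2|F|\rho(x)-\tau\int_x^\infty\rho(y)^2dy. \tag{14}$$

For any $Z$, inequality (11) gives $\langle F,B\rangle\le|F|\,|B-AZ|+\tfrac32x\|Z\|_*$. Insert this and inequality (14) into $|F|^2=\langle F,B\rangle-\langle F,\bar B(x)\rangle$, and apply $|F|b\le|F|^2/4+b^2$ twice. The result is
$$|F(x)|^2\le3\phi(x)+\tfrac12\tau^2\rho(x)^2+2\tau\int_x^\infty\rho(y)^2dy. \tag{15}$$

Let $g(x)=\int_x^\infty|F(y)|^2y^{-2}dy$. The Cauchy–Schwarz inequality gives $\rho(x)^2\le144g(x)/x$. Integration by parts, as in Hardy's inequality, gives
$$\int_x^\infty\rho^2dy\le24\int_x^\infty\rho(y)\frac{|F(y)|}{y}\,dy\le24\Big\{g(x)\int_x^\infty\rho^2dy\Big\}^{1/2},$$
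so $\int_x^\infty\rho^2dy\le576g(x)$. Hence inequality (15) implies that
$$-\frac{dg}{dx}\le\frac{3\phi(x)}{x^2}+\frac{C\tau}{x^2}\,g(x),\qquad x\ge\tau .$$
Multiplying by $\exp(-C\tau/x)$ and integrating over $(\tau,\infty)$ gives $\tau g(\tau)\le3\exp(C)\,\bar\phi(\tau)$. Finally, $\tau^2\rho(\tau)^2\le144\tau g(\tau)$. □

The freedom to choose $B$ in condition (10) lets us set aside the large eigenvalues, which would otherwise dominate $\|X'E\|$. For $0<t\le\infty$ let
$$\Theta_t=\sum_{\lambda_j>t}\lambda_j^{-1}u_ju_j'X'E$$
be the error of OLS in the corresponding directions. If $Y=XB+E$, then
$$G-A(B+\Theta_t)=P_tX'E. \tag{16}$$

*Corollary 1.* Let $Y=XB+E$, let $\tau>0$ satisfy $\tau\ge2\|P_tX'E\|$, and let $0<\nu<1$. For every orthonormal basis $v_1,\dots,v_q$ of $\mathbb R^q$ and all $s_1,\dots,s_q\in(0,\infty]$,
$$|\hat B(\tau)-B|^2\le C|\Theta_t|^2+\frac{C}{1-\nu}\sum_{l=1}^q\Big\{|(I+A/s_l)^{-\nu}Bv_l|^2+\frac{\tau^2}{s_l^2}\Big\}. \tag{17}$$

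*Proof.* By equation (16), theorem 2 applies to $B+\Theta_t$, whose function $\phi$ is at most $2|\Theta_t|^2$ plus twice that of $B$. It remains to bound $\bar\phi$ for $B$.

Put $b_l=|(I+A/s_l)^{-\nu}Bv_l|$. For $x\ge\tau$ let $y=(x/\tau)^{1/(1+\nu)}$, and take $Z=\sum_l(A+ys_lI)^{-1}Bv_lv_l'$, omitting the terms with $s_l=\infty$. Since $\{1+\lambda/(ys)\}^{-1}\le y^\nu(1+\lambda/s)^{-\nu}$,
$$\phi(x)\le y^{2\nu}\sum_l(b_l^2+b_l\tau/s_l).$$
The result follows because $\tau\int_\tau^\infty y^{2\nu}x^{-2}dx=(1+\nu)/(1-\nu)$. □

Apart from the directions set aside, each summand in inequality (17) is the usual bias and noise bound for RR applied to $Yv_l$ with ridge constant $s_l$. A combination with no signal costs nothing, since we may take $s_l=\infty$. With one threshold, SIMPLS therefore attains the bound available to someone who knows the best rotation of the responses and tunes each rotated response individually.

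Corollary 1 requires $\nu<1$. The integral equation (8) allows us to treat every $\nu$, with smoothness measured in the spectral norm.

*Theorem 3.* Under condition (10), for any $\nu>0$ and $s>0$, put
$$\varepsilon=\|(I+A/s)^{-\nu}B\|+\tau/s .$$
Then $\|H\|\le C_\nu\varepsilon$ and $\|XH\|^2\le C_\nu\tau\varepsilon$. Furthermore, for every $\Pi$,
$$|H|^2\le C_\nu\Big(r\varepsilon^2+|BJ|^2+\frac\varepsilon\tau|XBJ|^2\Big),\qquad|XH|^2\le C_\nu\big(r\tau\varepsilon+|XBJ|^2\big). \tag{18}$$
In particular, if $B$ has rank at most $r$, then $|H|^2\le C_\nu r\varepsilon^2$ and $|XH|^2\le C_\nu r\tau\varepsilon$.

*Proof.* Take $\rho=\rho_{\rm S}$. Note that $|H|^2\le r\|H\|^2+2|BJ|^2+2|\hat B(\tau)J|^2$. By lemmas 2 and 3 it is therefore sufficient to show that $\tau\rho(\tau)\le C_\nu\varepsilon$. If $B=0$ then $\gamma_1<\tau$ or $M=0$, and $\rho(\tau)=0$. We may thus assume that $B\ne0$, so that $\rho>0$ everywhere.

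Put $b=\|(I+A/s)^{-\nu}B\|$. For any $t>0$ we have $\|P_tB\|\le b_t$, where $b_t=b(1+t/s)^\nu$, and $\|P_tG\|\le tb_t+\tau/2$. Apply $P_t$ to equation (8) and use expression (12). For $x\ge\tau$ this gives
$$\|P_t\hat B(x)\|\le\int_x^\infty\big\{tb_t+\tau/2+t\|P_t\hat B(y)\|\big\}\Big(-\frac{d\rho}{dy}\Big)dy .$$
By Gronwall's inequality,
$$\|P_t\hat B(x)\|\le\{b_t+\tau/(2t)\}\,[\exp\{t\rho(x)\}-1].$$
The right-hand side is non-increasing in $x$, so it also bounds $\|P_t\bar B(x)\|$. Inequality (11) gives $\|(I-P_t)F(x)\|\le3x/(2t)$. Hence, for all $t>0$ and $x\ge\tau$,
$$\|F(x)\|\le\exp\{t\rho(x)\}\Big(b_t+\frac{\tau}{2t}\Big)+\frac{3x}{2t}. \tag{19}$$

At each $x$ choose $t=T/\rho(x)$, where $T=36(\nu+1)$, and put $\omega(x)=s\rho(x)$. Then $b_t\le bT^\nu(1+1/\omega)^\nu$. Since $-d\omega/dx=12s\|F(x)\|/x^2$, inequality (19) gives
$$0\le-\frac{d\omega}{dx}\le\frac{C_\nu sb(1+1/\omega)^\nu}{x^2}+\frac{C_\nu\tau\omega}{x^2}+\frac{\omega}{2(\nu+1)x}.$$
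Let $\psi=\omega^{\nu+1}/(1+\omega)^\nu$, for which
$$0<d\psi/d\omega\le(\nu+1)\psi/\omega=(\nu+1)(1+1/\omega)^{-\nu}.$$
This substitution makes the inequality linear:
$$-\frac{d\psi}{dx}\le\frac{C_\nu sb}{x^2}+\Big(\frac{C_\nu\tau}{x^2}+\frac1{2x}\Big)\psi .$$

Multiply by $x^{1/2}\exp(-C_\nu\tau/x)$ and integrate over $(\tau,\infty)$. The boundary term at infinity vanishes because $\psi\le\omega=O(1/x)$. We obtain $\psi(\tau)\le C_\nu sb/\tau$, with a new constant. Finally $\omega\le1+2^\nu\psi$, so $\tau\rho(\tau)\le\tau/s+C_\nu b$. □

### 3.3. Optimal rates and the need for expansion

From now on the entries of $E$ are independent $N(0,1)$. For $\nu>0$ and $1\le r\le q$, let $\mathcal M(\nu,r)$ be the set of pairs $(X,B)$, with $p$ arbitrary, such that
$$\operatorname{tr}(A)\le n,\qquad B=(A/n)^\nu Z,\qquad\|Z\|\le1,\qquad\operatorname{rank}(Z)\le r .$$
The condition on the trace fixes the scale of $X$ and does not restrict its collinearity. The estimation and prediction losses of $\tilde B$, and their exponents, are
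$$L_0=|\tilde B-B|^2,\qquad L_1=\frac{|X(\tilde B-B)|^2}{n},\qquad\kappa_0=\frac{\nu}{\nu+1},\qquad\kappa_1=\frac{2\nu+1}{2\nu+2}.$$

*Theorem 4.* Suppose that $q^2\le rn^{1/(2\nu+2)}$.

(a) Let $h>0$ and $\tau=2(2+h)\sqrt n$. For every pair in $\mathcal M(\nu,r)$, with probability at least $1-2\exp(-h^2/2)$, the estimator $\hat B(\tau)$ satisfies
$$L_i\le C_{\nu,h}\,r\,n^{-\kappa_i},\qquad i=0,1.$$

(b) For every estimator there is a pair in $\mathcal M(\nu,r)$ for which, with probability at least $0.4$, $L_i\ge c\,r\,n^{-\kappa_i}$ for $i=0,1$.

*Proof.* Put $\eta=n^{-1/(2\nu+2)}$, so that $n^{-\kappa_i}=\eta^{2\nu+i}$. The assumption is $q^2\le r/\eta$, and it implies that $q\le1/\eta$.

For part (a) take $t=n/q$. Fewer than $q$ eigenvalues exceed $t$, so $X\Theta_t$ is the projection of $E$ on a fixed subspace of dimension less than $q$. Two applications of inequality (3) show that, with the stated probability,
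$$\|P_tX'E\|\le(2+h)\sqrt n,\qquad\|X\Theta_t\|\le(2+h)\sqrt q. \tag{20}$$
On this event $B+\Theta_t$ satisfies condition (10), by equation (16). Also,
$$\frac{\|\Theta_t\|}{2+h}\le\frac{q}{\sqrt n}\le\eta^\nu,\qquad\frac{|\Theta_t|^2}{(2+h)^2}\le\frac{q^3}{n}\le r\eta^{2\nu},\qquad\frac{|X\Theta_t|^2}{(2+h)^2}\le q^2\le\frac r\eta .$$

Apply theorem 3 to $B+\Theta_t$, with $s=n\eta$ and with $\Pi$ chosen so that $BJ=0$. Inequality (2) gives $\varepsilon\le C_h\eta^\nu$, and hence $\tau\varepsilon\le C_h/\eta$ and $\varepsilon/\tau\le C_h\eta^{2\nu+1}$. Expression (18) and the triangle inequality now give $L_0\le C_{\nu,h}r\eta^{2\nu}$ and $nL_1\le C_{\nu,h}r/\eta$, as required.

For part (b) take $p=\lfloor1/\eta\rfloor\ge r$ and $A=n\eta I$. Give the entries in the first $r$ columns of $B$ independent $N\{0,1/(25n\eta)\}$ prior distributions, and set the others to 0. By inequality (3) with $h=3$, the prior probability that $\|B\|\le\eta^\nu$ exceeds $0.98$. On that event the pair belongs to $\mathcal M(\nu,r)$.

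The posterior distribution of the $pr$ random entries is normal with covariance $I/(26n\eta)$. Among balls of a given radius, the ball centred at the posterior mean has the greatest probability (Anderson, 1955). Hence $L_0$ is stochastically at least $\chi^2_{pr}/(26n\eta)$. The median of $\chi^2_{pr}$ exceeds $pr/3$, and $p\ge1/(2\eta)$, so $L_0\ge r\eta^{2\nu}/156$ with probability at least $\frac12$. Some pair in $\mathcal M(\nu,r)$ therefore has this property with probability at least $0.48$. Finally, $L_1=\eta L_0$. □

The threshold in part (a) involves neither $r$ nor $\nu$. The same rates hold for the prediction of new observations.

*Corollary 2.* Let the rows of $X$ be independent and identically distributed, of length at most 1 and independent of $E$, with second-moment matrix $\Sigma$. Let $B=\Sigma^\nu Z$, where $\|Z\|\le1$ and $\operatorname{rank}(Z)\le r$, and let $q$ and $\tau$ be as in theorem 4. With probability at least $1-2\exp(-h^2/2)-h^{-2}$,
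$$|\hat B(\tau)-B|^2\le C_{\nu,h}\,rn^{-\kappa_0},\qquad|\Sigma^{1/2}\{\hat B(\tau)-B\}|^2\le C_{\nu,h}\,rn^{-\kappa_1}.$$

*Proof.* Put $\hat\Sigma=A/n$. By Markov's inequality, $|\hat\Sigma-\Sigma|\le h/\sqrt n=h\eta^{\nu+1}$ with probability at least $1-h^{-2}$. Both matrices have eigenvalues in $[0,1]$. Hence $\|\hat\Sigma^\nu-\Sigma^\nu\|$ is at most $\|\hat\Sigma-\Sigma\|^\nu$ if $\nu\le1$, and at most $\nu|\hat\Sigma-\Sigma|$ if $\nu>1$ (Bhatia (1997), chapters X and VII).

Thus $\|(I+A/s)^{-\nu}B\|\le C_{\nu,h}\eta^\nu$ for $s=n\eta$, and the proof of part (a) applies conditionally on $X$. The second loss is at most $L_1+\|\hat\Sigma-\Sigma\|L_0\le L_1+h\eta L_0$. □

We now show that, for large $q$, these rates are out of reach of estimators that avoid substantial expansion.

*Theorem 5.* Let $q\le n$. Suppose that $\tilde B$ either

(a) has factors bounded by $K\ge1$, where $q\ge2^{\nu+6}K$, or

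(b) is separate, in which case put $K=1$.

Then there is a pair in $\mathcal M(\nu,1)$, with distinct eigenvalues, for which with probability at least $\frac15$
$$L_i\ge c_\nu K^{-1}(q/n)^{\kappa_i},\qquad i=0,1.$$

*Proof.* Put $\zeta=(q/n)^{1/(2\nu+2)}$, $p=\lfloor1/\zeta\rfloor$ and $d=2^{-\nu-1}$. Let $A$ be diagonal with distinct eigenvalues in $[n\zeta/2,n\zeta]$. Let $B_{jl}=\pm d\lambda_j^{-1/2}$, with a sign that depends only on $j$. Then $B$ has rank 1 and
$$\|(A/n)^{-\nu}B\|^2\le2^{2\nu+1}d^2q/(n\zeta^{2\nu+2})=\tfrac12,$$
so the pair belongs to $\mathcal M(\nu,1)$. The variables $\lambda_j^{1/2}\hat\alpha_{jl}$ are independent $N(\pm d,1)$.

Say that an entry is *missed* if $|\tilde B_{jl}-B_{jl}|\ge|B_{jl}|/2$. If a proportion $\pi$ of the entries is missed, then
$$L_0\ge\frac{\pi pq\,d^2}{4n\zeta}\ge\frac{\pi d^2\zeta^{2\nu}}{8},\qquad L_1\ge\frac{\zeta L_0}{2}.$$
It remains to bound $\pi$ from below.

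In case (a), an entry is missed whenever $\lambda_j^{1/2}|\hat\alpha_{jl}|\le d/(2K)$. These events are independent. Each has probability at least $d/(4K)$, since the standard normal density exceeds $\frac14$ on $[-\frac34,\frac34]$. By Chernoff's bound, $\pi\ge d/(8K)$ with probability at least
$$1-\exp\{-pqd/(32K)\}\ge1-\exp(-1).$$

In case (b), choose the signs independently and uniformly. Any rule that sees only the $l$th response fails to give the sign of $B_{jl}$ with probability at least $\Pr\{N(0,1)>d\}>0.3$. Hence $\pi$ has mean at least $0.3$. Since $\pi\le1$, we have $\Pr(\pi\ge0.1)\ge2/9$, and this must also hold for some fixed choice of the signs. □

Within the range of theorems 4 and 5, the worst case loss of these estimators exceeds that of SIMPLS by a factor at least of order $q^{\kappa_i}/(Kr)$. This applies to RR, to PCR, to univariate PLS used on each response, and to SIMPLS itself once its factors have been truncated.

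## 4. Examples

Butler and Denham (2000) illustrated the failure of PLS with eigenvalues equally spaced between 1 and 11 and squared canonical covariances equal to the eigenvalues. For our first example take $p$ eigenvalues equally spaced on that interval, $q=p$ responses and $u_j'Be_l=\lambda_j^{-1/2}$ for all $j$ and $l$. In the absence of noise, every response then has their pattern of covariances. The matrix $B$ has rank 1 and $p^2/11\le|B|^2\le p^2$.

By inequality (3), the threshold $\tau=20\sqrt p$ satisfies condition (10) with probability at least $1-\exp(-p/2)$. Theorem 3 with $s=p^{-1/(2\nu+2)}$ then gives
$$|\hat B(\tau)-B|^2\le C_\nu\,p^{1+1/(\nu+1)}$$
for every $\nu>0$. The relative error of SIMPLS therefore tends to 0 in probability as $p\to\infty$.

Now consider any estimator with factors bounded by a fixed $K\ge1$. Each canonical coefficient is missed, in the sense used above, whenever an $N(1,1)$ variable has modulus at most $1/(2K)$. These events are independent and each has probability at least $1/(8K)$. Each miss contributes at least $1/44$ to the squared error, which thus exceeds $p^2/(704K)$ with probability tending to 1. Here SIMPLS is consistent in relative error, and imposing any fixed limit on its expansion makes it inconsistent.

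In the second example $B$ need not have low rank. Let $\operatorname{tr}(A)\le n$ and $B=(A/n)^\nu Z$, where $0<\nu<1$ and $Z$ has singular values $\sigma_l$. In corollary 1 take $t=n/q$ and $\tau=2(2+h)\sqrt n$. Let the $v_l$ be the right singular vectors of $Z$, and put $s_l=n(\sigma_l\sqrt n)^{-1/(1+\nu)}$, with $s_l=\infty$ if $\sigma_l=0$. On the event (20),
$$|\hat B(\tau)-B|^2\le C_{\nu,h}\Big(\frac{q^3}{n}+n^{-\nu/(1+\nu)}\sum_l\sigma_l^{2/(1+\nu)}\Big).$$
If $\sigma_l\le1/l$, the sum is bounded uniformly in $q$. For $q^3\le n^{1/(1+\nu)}$, the same threshold as in theorem 4 then gives the rate that applies to a single response.

## 5. Discussion

One covariance threshold allows SIMPLS to regularize small eigenvalues and to exploit low rank at the same time. Expansion is part of the mechanism. When noise happens to make an OLS coefficient small, the other responses carry information about its true size, and an estimator can use that information fully only by expanding the coefficient. A check on the size of the shrinkage factors should therefore not be carried over to a joint analysis of many responses. Theorem 5 says nothing against such a check for a single response.

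The results have limits. The constants produced by the proofs are very large, so the theorems describe orders of magnitude and are not numerical guarantees for small samples. The threshold requires a bound on the noise level, and we have not analysed cross-validation. Theorems 2 and 3 hold for every design and every $q$, but the optimality in theorem 4 concerns the worst case over a class of designs and a restricted range of $q$. Finally, the arguments depend on identity (6), which comes from the SIMPLS constraint, and we make no claim for the multivariate NIPALS algorithm.
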